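# On Distortion, Entropy, and Bias: Critical Rényi Orders for Penalized Interpolation Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Linear interpolation with maximum entropy (LIME) estimates a regression function by an average whose weights trade entropy against the distortion in a linear moment constraint. Friedlander and Gupta conjectured that the distortion term reduces bias. We determine when it improves the rate of convergence, for inputs in the unit ball of $\mathbb R^d$, bounded noise variance, and deterministic tuning parameters. If the input density is bounded above and away from zero and the regression function has a Lipschitz gradient, LIME attains the minimax rate $n^{-4/(d+4)}$. Over all input distributions, however, no tuning improves on the nearest-neighbor rate $n^{-2/(d+2)}$ by more than a logarithmic factor. We then replace the Shannon entropy by the Rényi entropy of order $\alpha\ge1$, localize the weights by a second-moment penalty, and find the best worst-case risk, up to logarithmic factors, for every Hölder smoothness $1<s\le2$. There are two critical orders. The distortion term improves the rate exponent if and only if $\alpha>1+2/(d+3)$, and the exponent is minimax if and only if $\alpha\ge5/3$.**

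***Index Terms*—Balancing weights, exact penalty, maximum entropy, minimax rate, moment constraint, nonparametric regression, Rényi entropy.**

## I. Introduction

Suppose that $f(x)=E[Y\mid X=x]$ is estimated from independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, by an average $\hat f(x)=\sum_iw_iY_i$. The probability vector $w$ depends on $x$ and on the inputs $X_i$. The bias is governed by the residual and the spread,

$$r(w)=\sum_iw_i(X_i-x),\qquad v(w)=\sum_iw_i|X_i-x|^2,$$

and the variance by $\sum_iw_i^2$. The LIME method [1], [2] solves

$$\underset{w}{\text{minimize}}\ \ -H_1(w)+\sigma|r(w)| \tag{1}$$

over probability vectors on the $k$ nearest neighbors of $x$, where $H_1$ is the Shannon entropy. With $\sigma=0$, this is the $k$-nearest-neighbor rule.

Friedlander and Gupta [1] showed that the solution is exponential, with a parameter bounded by $\sigma$, and deduced consistency for fixed $\sigma$. They conjectured [1, Sec. V] that the distortion term reduces bias while the entropy term controls variance. We read this as a question about rates of convergence, which requires $\sigma$ to grow with $n$.

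In Section V, we show that the conjecture is true for densities bounded above and away from zero, and false in the distribution-free setting of the consistency theorem. In fact, the tuning that is minimax for regular densities has worst-case risk at least $c/\log^2n$. An exponential tilt can move a substantial weight onto a single observation at almost no cost in Shannon entropy.

This raises the question of which entropy should be used. Let

$$H_\alpha(w)=\frac1{1-\alpha}\log\sum_iw_i^\alpha$$

be the Rényi entropy, and consider

$$\underset{w}{\text{minimize}}\ \ F(w)=-H_\alpha(w)+D(w),\qquad D(w)=\sigma|r(w)|+\tau v(w), \tag{2}$$

over all probability vectors of length $n$. The bandwidth $h=\tau^{-1/2}$ takes over the role of $k$. For $\alpha=1$, (2) is the penalized relative entropy problem of [1] with a Gaussian prior centered at $x$.

Our main result, Theorem 4.4, concerns Hölder smoothness $s\in(1,2]$ and arbitrary input distributions on the unit ball. Up to logarithmic factors, the worst-case risk of (2) under the best deterministic choice of $(\sigma,\tau)$ is

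$$n^{-\frac{2s}{2s+d+(s-1)\theta}},\qquad
\theta=\begin{cases}
d, & 1\le\alpha\le1+\frac2{d+3},\\[2pt]
\dfrac{5-3\alpha}{\alpha-1}, & 1+\frac2{d+3}<\alpha<\frac53,\\[4pt]
0, & \alpha\ge\frac53 .
\end{cases} \tag{3}$$

In the first range, the rate is $n^{-2/(d+2)}$, which is already attained with $\sigma=0$. In the third, it is the minimax rate $n^{-2s/(2s+d)}$ of Stone [3]. Neither critical order depends on $s$. The upper one does not depend on $d$ either, and it lies strictly below the order $\alpha=2$ at which the entropy measures the variance exactly.

Section II derives the form of the weights. Sections III and IV prove the upper and lower bounds in (3). Section VI treats the relative entropy with reversed arguments.

### A. Other Work on Entropy Weights

Arroyo and Ortiz [4] combined Shannon entropy, a spread penalty, and a hard linear constraint to approximate functions from scattered nodes. Abadie and L'Hour [5] combine a residual penalty and a spread penalty in synthetic control. Kernel weights tilted to satisfy a linear constraint appear in [6] and [7], where they behave like local linear smoothers under regularity conditions on the design. Entropy balancing [8] and stable balancing [9] use the orders $\alpha=1$ and $\alpha=2$, and [10] uses the whole power-divergence family locally.

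The axioms of [11] and [12] single out Shannon entropy. In regular moment problems, the power divergences give first-order equivalent estimators and differ at higher order [13]. Schennach [14] showed that misspecification can separate them at first order, through the size of the largest weights. A related mechanism operates here, although nothing is misspecified. We know of no earlier result that gives the worst-case rate of such weights as a function of the order.

Nearest-neighbor regression attains the rate $n^{-2/(d+2)}$ for all bounded designs when $d\ge2$ [15, Ch. 14]. Least-squares estimates attain the faster minimax rates without assumptions on a bounded design [16, Ch. 19], so those rates are not in themselves new.

Our counting lemma uses the geometric idea behind the approximation theorems of Dudley [17] and Bronshteyn and Ivanov [18], together with Minty's parametrization [19]. Its graph-theoretic step follows Alon *et al.* [20].

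### B. Definitions

Let $|\cdot|$ be the Euclidean norm, $\Omega$ the closed unit ball of $\mathbb R^d$, and $e_1$ the first unit vector. Write $a^+=\max(a,0)$. For $s\in(1,2]$, the class $\mathcal F_s$ consists of the functions on $\Omega$ with

$$|f|\le1,\qquad|\nabla f|\le1,\qquad|\nabla f(z)-\nabla f(z')|\le|z-z'|^{s-1}.$$

The *design* $\mu$ is the law of $X$. The *risk* is $E(\hat f(X)-f(X))^2$, where $X\sim\mu$ is independent of the sample. The *worst-case risk* is its supremum over all designs on $\Omega$, all $f\in\mathcal F_s$, and all noise with $\operatorname{Var}(Y\mid X)\le1$. For (2), we denote it by $R_n(\sigma,\tau)$, where $\sigma,\tau\ge0$ and $h=\infty$ if $\tau=0$.

Given the inputs and $X=x$, the mean squared error is $B^2+\sum_iw_i^2\operatorname{Var}(Y_i\mid X_i)$, where $B=\sum_iw_if(X_i)-f(x)$. Taylor's formula and Jensen's inequality give

$$|B|\le\min\{2,\ |r(w)|+v(w)^{s/2}\}. \tag{4}$$

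All lower bounds use standard Gaussian noise, for which the variance term equals $\sum_iw_i^2$.

For $\alpha>1$, the objective (2) need not be convex, and our results hold for every measurable choice of global minimizer. A minimizer can be found by a one-dimensional search over the convex problems that minimize $D$ subject to a bound on $\|w\|_\alpha$.

We use the standard inequalities

$$0\le-\log\max_iw_i\le H_\alpha(w)\le H_1(w)\le\log n.$$

Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d,s,\alpha$, and $n$ exceeds a threshold depending only on these parameters. We write $a\asymp b$ for $cb\le a\le Cb$. For $\alpha>1$, put $\gamma=1/(\alpha-1)$, so that

$$\theta=\min\{d,(2\gamma-3)^+\}.$$

## II. The Power Form

For $y\in\mathbb R^d$, define

$$\phi_y(z)=y^T(z-x)-\tau|z-x|^2,\qquad N(y)=\#\{i:\phi_y(X_i)\ge-1\}.$$

Then

$$D(w)=\max_{|y|\le\sigma}\Big(-\sum_iw_i\phi_y(X_i)\Big). \tag{5}$$

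For $\alpha=1$, the weights are proportional to $\exp\phi_y(X_i)$ for a maximizer $y$ in (5) [1, Cor. 4.4]. For $\alpha>1$, a power replaces the exponential.

*Lemma 2.1 (Power Form):* Let $\alpha>1$, and let $w$ solve (2). There are $y$ with $|y|\le\sigma$ and $\kappa\in(0,1]$ such that

$$w_i=\kappa g_i^\gamma,\qquad g_i=\Big[1+\frac{\alpha-1}{\alpha}\big(\phi_y(X_i)+D(w)\big)\Big]^+ .$$

Moreover,

$$\sum_iw_i^2\le\frac{6\,(\max_ig_i)^{(\gamma-1)^+}}{1+N(y)}. \tag{6}$$

*Proof:* Put $Z=\sum_iw_i^\alpha\le1$. The entropy is continuously differentiable on the simplex, and $D$ is convex. The first-order conditions therefore give a maximizer $y$ in (5) and a scalar $\zeta$ such that

$$\frac{\alpha}{\alpha-1}\,\frac{w_i^{\alpha-1}}Z-\phi_y(X_i)\ge\zeta,$$

with equality if $w_i>0$. Averaging with respect to $w$ gives $\zeta=\alpha/(\alpha-1)+D(w)$. Hence $w_i^{\alpha-1}=Zg_i$. This is the stated form with $\kappa=Z^\gamma$, and it implies $\sum_iw_ig_i=1$.

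If $\phi_y(X_i)\ge-1$, then $g_i\ge1/\alpha$, so $w_i\ge\kappa\alpha^{-\gamma}\ge\kappa/e$. Thus $\kappa N(y)\le e$, and $\kappa\le6/(1+N(y))$.

Finally, $\sum_iw_i^2=\kappa\sum_iw_ig_i^\gamma$. The last sum is at most $(\max_ig_i)^{\gamma-1}$ if $\gamma\ge1$. It is at most $1$ if $\gamma<1$, by Jensen's inequality. □

## III. Attainable Rates

Completing the square gives

$$\phi_y(z)=\frac{|x-q|^2-|z-q|^2}{h^2},\qquad q=x+\frac{h^2y}2. \tag{7}$$

A large multiplier therefore increases the numerator of (6), but it also makes $N(y)$ count the points in a large ball. The next lemma shows that few sample points can be adjacent to large, nearly empty balls.

*Lemma 3.1 (Counting):* Let $0<h\le\rho\le1$, let $x_0,\dots,x_n\in\Omega$, and let $q_0,\dots,q_n\in\mathbb R^d$. Put

$$N_j=\#\{i\ne j:\ |x_i-q_j|^2\le|x_j-q_j|^2+h^2\}.$$

Let $I_\rho=\{j:\rho/2<|q_j-x_j|\le\rho\}$ if $\rho>h$, and let $I_h=\{j:|q_j-x_j|\le h\}$. Then

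$$\sum_{j\in I_\rho}\frac1{1+N_j}\le\frac{C\log n}{\rho h^{d-1}}.$$

*Proof:* Draw an arc from $j$ to each index counted by $N_j$. We first show that a set $J\subset I_\rho$ containing no arc has at most $A=C/(\rho h^{d-1})$ elements. For distinct $i,j\in J$,

$$|x_i-q_j|^2-|x_j-q_j|^2>h^2. \tag{8}$$

Adding this to the same inequality with $i$ and $j$ exchanged gives $(x_i-x_j)^T(q_i-q_j)>h^2$. Since $|a+b|^2\ge4a^Tb$, the midpoints $(x_j+q_j)/2$ are $h$-separated. They lie in $2\Omega$, which proves the claim for $\rho=h$.

Now let $\rho>h$, and put $b=\rho/2$ and $u_j=(q_j-x_j)/|q_j-x_j|$. The left side of (8) is affine in $q_j$ and is nonnegative at $q_j=x_j$. Hence (8) remains true if $q_j$ is replaced by $x_j+bu_j$ and $h^2$ by $h^2/2$. The midpoints $p_j=x_j+bu_j/2$ are therefore $h/\sqrt2$-separated.

For the same reason, $|x_i-p_j|\ge|x_j-p_j|=b/2$. Substituting $x_i=p_i-bu_i/2$ and squaring gives

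$$u_i^T(p_i-p_j)\le|p_i-p_j|^2/b. \tag{9}$$

Split $J$ into at most $C\rho^{-d}$ classes, such that in each class the points $p_j$ have diameter at most $b/4$ and the vectors $u_j$ lie within $1/4$ of a unit vector $u$. Within a class, (9) and its symmetric counterpart give

$$|u^T(p_i-p_j)|\le|p_i-p_j|/2.$$

The projections of the $p_j$ onto $u^\perp$ are thus $h/2$-separated. Each class has at most $C(\rho/h)^{d-1}$ elements, and the claim follows.

The indices $j\in I_\rho$ with $N_j\le m$ span an undirected graph of average degree at most $2m$. By Turán's theorem and the claim, there are at most $(2m+1)A$ of them. Each dyadic range of $1+N_j$ therefore contributes at most $4A$ to the sum, and there are at most $C\log n$ ranges. □

*Theorem 3.2 (Upper Bound):* Let $\alpha>1$, $1/n\le h\le1$, $\tau=h^{-2}$, and $0\le\sigma\le h^{-2}$. Then

$$R_n(\sigma,\tau)\le(\log n)^C\left[\min\{h,1/\sigma\}^2+h^{2s}+\frac{(1+\sigma h)^{(2\gamma-3)^+}}{nh^d}\right]. \tag{10}$$

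For $\alpha=1$ and $\sigma=0$, the bound holds with the last numerator equal to $1$.

*Proof:* Let $X_0=X$. For each $j=0,\dots,n$, treat $X_j$ as the test point and the other $n$ inputs as the sample. Let $L_j$ be the largest value of $B^2+\sum_iw_i^2$ over the minimizers of (2). By exchangeability, the risk is at most $E\sum_jL_j/(n+1)$. We bound this sum for every configuration of points, assigning a multiplier $y_j$ to each index and writing $N_j=N(y_j)$.

Suppose first that $\min_wD(w)>1$ for test point $X_j$. By (5) and the minimax theorem, there is $y_j$ with $|y_j|\le\sigma$ and $N_j=0$. By (4), $L_j\le5=5/(1+N_j)$.

Otherwise, $\min F\le1$, so every minimizer satisfies $D(w)\le1+\log n$. Using $|r(w)|^2\le v(w)$ and (4), we obtain

$$B^2\le C(\log n)^2\big[\min\{h,1/\sigma\}^2+h^{2s}\big]. \tag{11}$$

In this case, let $y_j$ be the multiplier in Lemma 2.1 for a minimizer that attains $L_j$.

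Define $q_j=X_j+h^2y_j/2$. By (7), $N_j$ is the count in Lemma 3.1. The sets $I_\rho$ with $\rho=2^\nu h\le\max\{h,\sigma h^2\}$, $\nu=0,1,\dots$, cover all indices, and there are at most $C\log n$ of them.

For an index $j\in I_\rho$ of the second kind, (7) gives $\phi_{y_j}\le(\rho/h)^2$. Hence $\max_ig_i\le C(\rho/h)^2\log n$. By (6) and Lemma 3.1, the contribution of $I_\rho$ to $\sum_jL_j$, apart from the terms (11), is at most

$$(\log n)^C\,\frac{(\rho/h)^{2(\gamma-1)^+}}{\rho h^{d-1}}
\le(\log n)^C\,\frac{(\rho/h)^{(2\gamma-3)^+}}{h^d}.$$

Summing over $\rho$ proves (10).

If $\alpha=1$ and $\sigma=0$, then $w_i\propto\exp\phi_0(X_i)$ with $\phi_0\le0$. Thus $\sum_iw_i^2\le\max_iw_i\le6/(1+N(0))$, and the same argument applies. □

## IV. Limits of the Penalty Formulation

We now show that no tuning does substantially better. All designs in this section are finitely supported.

### A. Bias and Locality

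*Lemma 4.1 (Bias):* For all $\alpha\ge1$ and $\sigma,\tau\ge0$,

$$R_n\ge c\min\{1,h\}^{2s},\qquad R_n\ge c\min\{1,h,1/\sigma\}^2 .$$

*Proof:* Let $\mu$ be uniform on $\{-\ell e_1,0,\ell e_1\}$, where $\ell=\min\{1,h\}/2$, and let $f(z)=|z_1|^s/4\in\mathcal F_s$. Consider the test point $0$. With probability tending to one, each atom receives at least $0.33n$ observations.

Give each atom total weight $1/3$, shared equally among its observations. This vector has zero residual and objective at most $-\log(0.99n)+1/4$. A minimizer therefore satisfies $\log n-H_1(w)\le0.27$. By Pinsker's inequality, its total variation distance from the uniform weights is below $0.37$. It thus places weight at least $1/4$ away from $0$, and $B\ge\ell^s/16$.

For the second bound, let $\mu$ be uniform on $\{0,\ell e_1\}$, where $\ell=\min\{1,h,1/\sigma\}/8$, and let $f(z)=z_1$. At the test point $0$, the uniform weights have $D\le1/4$. Hence a minimizer is within total variation distance $0.36$ of them. With probability tending to one, it gives $\ell e_1$ weight at least $1/8$, and $B\ge\ell/8$. □

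*Lemma 4.2 (Locality):* For all $\alpha\ge1$ and $\sigma,\tau\ge0$,

$$R_n\ge c\min\Big\{1,\frac1{nh^d(\log n)^{d/2}}\Big\}.$$

*Proof:* Let $\mu$ be uniform on $A\le n$ points of $\Omega$ that are $h\sqrt{2\log n}$-separated, where

$$A\asymp\min\big\{n,\max\{1,(h^2\log n)^{-d/2}\}\big\}.$$

With probability at least $1-1/e-1/4$, the atom of the test point receives between $1$ and $4n/A$ observations. Putting all the weight on one of them gives $F=0$, so a minimizer has $\tau v(w)\le\log n$. At least half of its weight therefore stays on that atom, and $\sum_iw_i^2\ge A/(16n)$. □

### B. Designs With Traps

The decisive design consists of many spheres of radius $h\sqrt t$, where $t$ is large. Each sphere carries test points, has an equal mass just outside it, and has a few observations at its center. The outer mass pulls the weighted mean outward. The cheapest way to restore it is to put weight of order $1/t$ on the center, unless the entropy term prevents this.

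*Lemma 4.3 (Traps):* There is a constant $t_0$ with the following property. Suppose that

$$t\ge t_0,\qquad nh^d\ge t_0,\qquad h\sqrt t\le\tfrac1{10},\qquad\sigma h\ge2\sqrt t .$$

1) If $\alpha>1$, then $R_n\ge c\min\{t^{-2},\ t^{\gamma-3/2}/(nh^d)\}$.

2) If $\alpha=1$ and $t\ge t_0\log n$, then $R_n\ge ct^{-2}$.

*Proof:* Put $\xi=1/200$, $\rho=h\sqrt t$, and $a=1/(2t)$. We use large constants $\Gamma$, $M_0$, and $t_0$, chosen in that order, with $t_0\ge\max\{\Gamma^2,50\}$.

*(The design)* Let $\mathcal O$ be a maximal $6\rho$-separated subset of $\frac12\Omega$. Let $\mathcal U$ be a maximal $\Gamma/\sqrt t$-separated subset of the unit sphere. Then

$$\bar K:=\frac n{|\mathcal O||\mathcal U|}\asymp n\rho^dt^{-(d-1)/2}=nh^d\sqrt t .$$

Put $M=M_0(1+\bar Kt^{-\gamma-1})$ if $\alpha>1$, and $M=M_0$ if $\alpha=1$.

Give each *center* $o\in\mathcal O$ mass $M/n$. For $u\in\mathcal U$, give the *inner atom* $o+\rho u$ and the *outer atom* $o+(1+a)\rho u$ mass $K/n$ each, where $K=(\bar K-M/|\mathcal U|)/2$. These masses sum to one, and all atoms lie in $\Omega$. For large $t_0$, we have $\bar K/4\le K\le\bar K/2$ and $M\le\xi K/4$. In particular, the test point is an inner atom with probability at least $1/4$.

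Fix such a test point, and rescale so that its center is $0$ and the test point is $u$. In these coordinates, $D=\sigma\rho|r|+tv$, with $\sigma\rho\ge2t$. Hence $D(w)\ge-\sum_iw_i\phi(X_i)$, where

$$\phi(z)=-\tfrac32t\,u^T(z-u)-t|z-u|^2 .$$

We have

$$\phi(u)=0,\qquad\phi((1+a)u)\le-\tfrac34,\qquad\phi(0)=\tfrac t2.$$

Call all remaining atoms *remote*. They satisfy $|z|\ge1$. For such $z$ we have $-u^T(z-u)\le|z-u|^2/2$, and so $\phi(z)\le-t|z-u|^2/4$.

The remote atoms form a union of two $\Gamma/\sqrt t$-separated sets, and each is at distance at least $\Gamma/\sqrt t$ from $u$. Each has mass at most $K/n$. Therefore

$$E\sum_{X_i\text{ remote}}e^{\phi(X_i)}\le2K\sum_{j\ge1}(2j+3)^de^{-\Gamma^2j^2/4}\le\frac{\xi K}{40}$$

for large $\Gamma$. By the inequalities of Markov and Chebyshev, the following hold together with probability at least $1/2$:

- the sum over remote observations is at most $\xi K/4$;
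- the atoms $u$ and $(1+a)u$ each receive between $(1-\xi/8)K$ and $(1+\xi/8)K$ observations;
- the center receives between $M/2$ and $2M$ observations.

We work on this event.

*(A lower bound on the objective)* Let $W$ be the total weight that a probability vector $w$ gives to the center. Define $\psi=\phi$ away from the center, and $\psi(0)=0$. Since $H_\alpha\le H_1$, the Gibbs inequality gives

$$\begin{aligned}
F(w)&\ge\sum_iw_i\log w_i-\sum_iw_i\psi(X_i)-\frac{tW}2\\
&\ge-\log\sum_ie^{\psi(X_i)}-\frac{tW}2\\
&\ge-\log\big[(1+e^{-3/4}+\xi)K\big]-\frac{tW}2 .
\end{aligned}\tag{12}$$

*(A competitor)* Let $w^\circ$ give total weight $a/(2+a)$ to the center and $1/(2+a)$ to each of $u$ and $(1+a)u$, shared equally within each atom. Its residual is zero, and

$$D(w^\circ)=\frac{ta(1+a)}{2+a}\le\frac{1+a}4.$$

Away from the center, each weight is at most $1/K'$, where $K'=2(1-\xi)K$.

If $\alpha>1$, then $\sum_i(w_i^\circ)^\alpha\le(K')^{1-\alpha}+t^{-\alpha}(M/2)^{1-\alpha}$. Since $\gamma+1=\alpha/(\alpha-1)$, the choice of $M$ gives

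$$-H_\alpha(w^\circ)+\log K'\le\gamma t^{-\alpha}(4K/M)^{\alpha-1}\le\gamma(4/M_0)^{\alpha-1}\le\xi$$

for large $M_0$. If $\alpha=1$, then $-H_1(w^\circ)+\log K'\le(a/2)\log n\le\xi$, because $t\ge t_0\log n$. In both cases,

$$F(w^\circ)\le-\log K'+\xi+\frac{1+a}4. \tag{13}$$

*(Conclusion)* Compare (12) and (13), using $a\le1/100$. Every minimizer satisfies

$$\frac{tW}2\ge\log\frac{2(1-\xi)}{1+e^{-3/4}+\xi}-\xi-\frac{1+a}4>\frac1{30}.$$

Hence $\sum_iw_i^2\ge W^2/(2M)\ge c/(t^2M)$. Substituting the value of $M$ proves both assertions. □

### C. The Exact Exponent

*Theorem 4.4 (Critical Orders):* Let $d\ge1$, $1<s\le2$, and $1\le\alpha<\infty$, and define $\theta$ by (3). For all sufficiently large $n$,

$$(\log n)^{-C}\ \le\ n^{\frac{2s}{2s+d+(s-1)\theta}}\inf_{\sigma,\tau\ge0}R_n(\sigma,\tau)\ \le\ (\log n)^C .$$

*Proof:* For the upper bound, apply Theorem 3.2. If $\theta=d$, take $\sigma=0$ and $h=n^{-1/(d+2)}$. If $\theta<d$, take

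$$h=n^{-1/(2s+d+(s-1)\theta)},\qquad\sigma=h^{-s}.$$

For the lower bound, fix $(\sigma,\tau)$, and write $\varepsilon^2=R_n(\sigma,\tau)$ and $L=\log n$. We may assume $\varepsilon\le L^{-d}$. Lemmas 4.1 and 4.2 then give

$$h\le C\varepsilon^{1/s}\le C\sqrt\varepsilon,\qquad n\varepsilon^2h^d\ge cL^{-d/2}. \tag{14}$$

If $h\le L\varepsilon$, then $n\varepsilon^{d+2}\ge cL^{-3d/2}$. This suffices, because $\theta\le d$ makes the claimed exponent at least $2/(d+2)$.

Suppose that $h>L\varepsilon$. The second bound of Lemma 4.1 forces $\sigma\ge c/\varepsilon$. Put $t=c_1(h/\varepsilon)^2$, where $c_1$ is a small constant. By (14), we can choose $c_1$ so that

$$\sigma h\ge2\sqrt t,\qquad h\sqrt t\le\tfrac1{10},\qquad ct^{-2}>\varepsilon^2,$$

where $c$ is the constant of Lemma 4.3. For large $n$, we also have $t\ge c_1L^2\ge t_0L$ and, by (14), $nh^d\ge t_0$.

For $\alpha=1$, Lemma 4.3 now gives a contradiction. For $\alpha>1$, it gives

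$$n\varepsilon^2h^d\ge c(h/\varepsilon)^{2\gamma-3}.$$

Combine this with (14). Since $h\ge\varepsilon$ and $\theta\le(2\gamma-3)^+$, we obtain

$$n\varepsilon^{2+\theta}h^{d-\theta}\ge cL^{-d/2}.$$

Finally, $d-\theta\ge0$ and $h\le C\varepsilon^{1/s}$, so

$$n\,\varepsilon^{(2s+d+(s-1)\theta)/s}\ge cL^{-d/2},$$

as required. □

## V. Application to Nearest-Neighbor LIME

We return to the original method (1), with the Euclidean norm. By [1, Cor. 4.4], its weights on the $k$ neighbors satisfy

$$w_i\propto e^{\psi(X_i)},\qquad\psi(z)=y^T(z-x),\qquad|y|\le\sigma,\qquad\sum_iw_i\psi(X_i)=-\sigma|r(w)|. \tag{15}$$

By convexity, these conditions are also sufficient for optimality.

*Theorem 5.1 (Regular Designs):* Suppose that $\mu$ has a density between $1/\Lambda$ and $\Lambda$ on $\Omega$, that $f\in\mathcal F_2$, and that $\operatorname{Var}(Y\mid X)\le1$. With

$$h=n^{-1/(d+4)},\qquad k=\lceil nh^d\rceil,\qquad\sigma=h^{-2},$$

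the risk of (1) is at most $C(d,\Lambda)\,n^{-4/(d+4)}$.

*Proof:* Constants in this proof may depend on $\Lambda$. The intersections of a ball with a halfspace form a Vapnik–Chervonenkis class. The relative deviation inequalities [21, Th. 5.1] therefore show that, with probability at least $1-1/n$, every such set $A$ satisfies

$$\tfrac12n\mu(A)-C\log n\le\#\{i:X_i\in A\}\le2n\mu(A)+C\log n. \tag{16}$$

The exceptional event contributes at most $5/n$ to the risk, so assume (16).

The distance $\rho$ from $x$ to its $k$th neighbor then satisfies $\rho\asymp h$. Almost surely, the neighbors are exactly the inputs in the convex set $G=\{z\in\Omega:|z-x|\le\rho\}$. Put $T=\max_G\psi\ge0$ and $U=T+1$. Let $V(b)$ be the volume of $\{z\in G:\psi(z)\ge T-b\}$, and let $m(b)$ be the number of inputs in this set. Contracting toward a maximizer of $\psi$ shows that

$$V(\lambda b)\ge\lambda^dV(b),\qquad0<\lambda\le1. \tag{17}$$

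If $|x|\le1-h$, then $G$ contains a ball of radius $ch$ centered at $x$, so $V(U)\ge ch^d$.

Otherwise, put $x'=(1-h^2)x$. The set $G$ contains the cylinder centered at $x'$ with axis parallel to $x$, length $h^2$, and radius $ch$. This cylinder is symmetric about $x'$, and $\psi(x')\ge-\sigma h^2=-1$. Hence $V(U)\ge ch^{d+1}$.

In both cases, (17) gives $nV(U/4)\ge ch^{-3}$, which is much larger than $\log n$. By (16), $m(b)\asymp nV(b)$ for all $b\ge U/4$. Another use of (17) gives $m(T+j)\le Cj^dm(U/4)$ for $j\ge1$. Summing over the neighbors with $\psi(X_i)<0$, we obtain

$$\sum_{\psi(X_i)<0}|\psi(X_i)|e^{\psi(X_i)}\le\sum_{j\ge1}je^{1-j}m(T+j)\le Cm(U/4). \tag{18}$$

If $T\ge1$, the inputs counted by $m(U/4)$ have $\psi\ge T/2$. By (15), the sum of $\psi(X_i)e^{\psi(X_i)}$ over all neighbors is nonpositive, so (18) forces $T\le C$.

The normalizing sum of the weights is at least $m(U)/e$. It follows from (15) and (18) that

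$$\sigma|r(w)|\le C,\qquad\max_iw_i\le C/m(U).$$

By (4), $|B|\le Ch^2$. The variance is at most $C/(nh^d)$ if $|x|\le1-h$. It is at most $C/(nh^{d+1})$ on the remaining shell, whose mass is at most $Ch$. Since $1/(nh^d)=h^4$, the result follows. □

The distortion term is needed for this rate, even for the uniform design. To see this, take $\sigma=0$ and any $k$, and put $h=(k/n)^{1/d}$. Suppose that $1-|x|^2\le\eta h$, where $\eta$ is a small constant. With probability at least $1/2$, the neighbors lie within $Ch$ of $x$ and at most half of them satisfy $1-|X_i|^2\le4\eta h$. On this event,

$$2x^Tr(w)\le\sum_iw_i|X_i|^2-|x|^2\le-\eta h.$$

These test points have mass at least $ch$. For one of the coordinate functions, the risk is therefore at least $c(1/k+h^3)\ge cn^{-3/(d+3)}$.

Thus the conjecture holds for regular designs, without any smoothness of the density. The next theorem shows that it does not extend to all designs.

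*Theorem 5.2 (Arbitrary Designs):* For all sufficiently large $n$, every $k\le n$, and every $\sigma\ge0$, the worst-case risk of (1) is at least

$$c\,(n\log^dn)^{-2/(d+2)}.$$

It is at least $c/\log^2n$ if $k\ge n^{2/(d+2)}$ and $\sigma(k/n)^{1/d}\ge C\log n$. Both bounds hold already for linear regression functions, and for any rule for breaking ties among neighbors.

*Proof:* The variance is at least $1/k$, so we may assume $k\ge n^{2/(d+2)}$. Put

$$h=(k/n)^{1/d},\qquad A=\max\{1,\lfloor n/(4k)\rfloor\}.$$

Choose $A$ sites in $\frac12\Omega$ that are $8\ell$-separated, where $\ell=ch\le1/4$. Each site carries a cluster of mass $1/A$, supported within distance $2\ell$ of it. The site itself has mass $k/(4n)$.

The test point is a site with probability at least $1/32$. With probability tending to one, its $k$ neighbors then belong to its own cluster. We use two kinds of cluster.

In the first, the remaining mass is displaced from the site by $\ell'e_1$, where $\ell'=\min\{\ell,1/(8\sigma)\}$. The uniform weights incur a penalty of at most $1/8$. By Pinsker's inequality, the solution is within total variation distance $1/4$ of them. With probability tending to one, it gives the displaced atom weight at least $1/3$. For $f(z)=z_1$, the risk is therefore at least

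$$c\big(1/k+\min\{h,1/\sigma\}^2\big). \tag{19}$$

For the second kind, assume $\sigma\ell\ge2\log n$, and put $a=1/\log n$. Measure positions from the site along $e_1$, in units of $\ell$. Place mass $k/(4n)$ at $-a$, mass $1/n$ at $1$, and the rest of the cluster at $-2$.

With probability bounded away from zero, there is exactly one observation at $1$, and there are between $k/5$ and $k/3$ observations at each of $0$ and $-a$. All of these are among the neighbors. Let $z_1,\dots,z_k$ be the positions of the neighbors.

The function $y\mapsto\sum_iz_ie^{yz_i}$ is negative at $0$ and positive at $2\log n$. It therefore has a root $y^*\in(0,2\log n)$. Since $y^*\le\sigma\ell$, the weights $w_i\propto e^{y^*z_i}$ satisfy (15) with zero residual, and so they solve (1).

Let $W$ be the weight of the observation at $1$. Because $e^{-y^*a}\ge e^{-2}$, the atom at $-a$ has total weight at least $(1-W)/(5e^2)$. The residual vanishes, so

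$$W\ge\frac{a(1-W)}{5e^2}.$$

Hence $\sum_iw_i^2\ge W^2\ge c/\log^2n$, which proves the second assertion.

If $\sigma\ell<2\log n$, then (19) is at least $c\big(1/k+(k/n)^{2/d}/\log^2n\big)$. Minimizing over $k$ proves the first assertion. □

## VI. Extensions

### A. Reversed Arguments

Friedlander and Gupta also consider the relative entropy with its arguments reversed [1, Sec. VI-B]. In the setting of (1), this gives the penalized empirical likelihood problem

$$\underset{w}{\text{minimize}}\ \ -\frac1k\sum_{i=1}^k\log(kw_i)+\sigma|r(w)|. \tag{20}$$

Reversal does not remove the obstacle.

*Corollary 6.1 (Reversed Arguments):* For all sufficiently large $n$, every $k\le n$, and every $\sigma\ge0$, the worst-case risk of (20) is at least $cn^{-2/(d+2)}$. It is bounded away from zero if $k\ge n^{2/(d+2)}$ and $\sigma(k/n)^{1/d}\ge C$.

*Proof:* As before, we may assume $k\ge n^{2/(d+2)}$. Pinsker's inequality holds with the arguments in either order, so (19) remains valid. This gives the first assertion when $\sigma\ell<1$.

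If $\sigma\ell\ge1$, use the second kind of cluster with $a=1/2$. The equation $\sum_iz_i/(1-yz_i)=0$ has a root $y\in(0,1)$. The weights

$$w_i=\frac1{k(1-yz_i)}$$

sum to one and have zero residual. Since $y\le\sigma\ell$, they satisfy the optimality conditions of the convex problem (20). The atom at $-1/2$ has total weight at least $2/15$, so the single observation at $1$ has weight at least $1/15$. □

### B. Remaining Questions

Our lower bounds concern deterministic tuning parameters, and the least favorable design depends on those parameters and on $n$. They do not cover parameters selected from the data. For $\alpha>1$, we have determined the exponent for the localization in (2), but not for localization by nearest neighbors. The exact powers of $\log n$ in Theorem 4.4 also remain open.
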